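# A SIGN CHARACTERIZATION OF MATRICES WITH AN INVARIANT NUMBER OF SOLUTIONS TO THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real square matrix belongs to Stone's class $INS$ if its linear complementarity problem has the same number of solutions throughout the interior of the set of solvable right-hand sides. Murthy, Parthasarathy, and Sriparna [*SIAM J. Matrix Anal. Appl.*, 19 (1998), pp. 898–905] noted that this class lacks a constructive characterization and gave a necessary condition, the block property, for its nondegenerate members. We characterize the whole class, with no nondegeneracy assumption: a matrix is in $INS$ if and only if the signs of the entries of each of its principal pivotal transforms satisfy three explicit conditions. We also show that a matrix is in $INS$ if and only if all solutions over that interior are strongly regular, even when the interior is disconnected. It follows that (i) principal submatrices of $INS$-matrices are in $INS$, (ii) the block property characterizes the nondegenerate $INS$-matrices, and (iii) recognizing rational $INS$-matrices is co-NP-complete.

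**Key words.** linear complementarity problem, invariant number of solutions, principal pivoting, sign patterns

**AMS subject classification.** 90C33

## 1. Introduction

For $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem $(q,A)$ asks for a vector $z$ with
$$z\ge 0,\qquad w=Az+q\ge 0,\qquad z^tw=0. \tag{1.1}$$
Its solution set is $S(q,A)$, and $K(A)=\{q:S(q,A)\ne\emptyset\}$. The matrix $A$ is in $INS_k$ if $|S(q,A)|=k$ for all $q\in\operatorname{int}K(A)$, and $INS$ is the union of these classes over finite $k$.

Let $\bar n=\{1,\dots,n\}$, and let $\bar\alpha$ be the complement of $\alpha\subseteq\bar n$. We write $e_i$ for the unit vectors and $e$ for a vector of ones. Put $d_A(\alpha)=\det A_{\alpha\alpha}$, with $d_A(\emptyset)=1$, and call $\alpha$ a *basis* if $d_A(\alpha)\neq0$. The matrix is *nondegenerate* if every $\alpha$ is a basis. The complementary cone $C_\alpha$ is generated by the vectors $-A_{\cdot i}$ for $i\in\alpha$ and $e_i$ for $i\notin\alpha$. It is *full*, that is, it has an interior, exactly when $\alpha$ is a basis. The union of these cones is $K(A)$.

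For a basis $\beta$, the principal pivotal transform (PPT) $M=\wp_\beta(A)$ is defined by
$$w=Az\iff (z_\beta,w_{\bar\beta})=M(w_\beta,z_{\bar\beta}).$$
We use the following standard facts (see [1]). With $\triangle$ denoting symmetric difference,
$$d_M(\gamma)=d_A(\beta\triangle\gamma)/d_A(\beta), \tag{1.2}$$
and $\wp_\gamma(M)=\wp_{\beta\triangle\gamma}(A)$ for every basis $\gamma$ of $M$. Exchanging $z_\beta$ with $w_\beta$ matches the solutions of $(q,A)$ with those of $(q',M)$, where $q\mapsto q'$ is a linear isomorphism taking $C_\beta$ to $R^n_+$. A PPT of a principal submatrix is a principal submatrix of a PPT. We abbreviate $\wp_{\{j\}}(M)$ to $M^j$.

Cottle and Stone [2] studied the class $U=INS_1$. Stone [8, 9] introduced $INS$ and analyzed it geometrically (see also [1, section 6.6]). He showed that an $INS$-matrix has its degenerate cones, and the facets along which adjacent cones fold over each other, on the boundary of $K(A)$. This condition makes the number of solutions constant on each component of $\operatorname{int}K(A)$. For degenerate matrices there can be several components, as $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ shows.

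Later work concentrated on nondegenerate matrices, because Lipschitzian matrices are nondegenerate and in $INS$ [10]. Parthasarathy, Sridhar, and Sriparna [6] proved that nondegenerate $INS$-matrices are closed under taking principal submatrices. Murthy, Parthasarathy, and Sriparna [5] proved that they have the *block property* (B). This means that each PPT has no zero on its diagonal, and that its principal submatrix on the negative diagonal entries is, up to rearrangement, a direct sum of matrices whose entries and principal minors are all negative. They also pointed out that a constructive characterization of $INS$ was missing. See [4] for further work on property (B).

We give such a characterization for all real square matrices. It is a condition on the signs of the entries of the PPTs, which we call the *cycle property* (Definition 3.1 and Theorem 3.5). For nondegenerate matrices it reduces to a test on submatrices of order two. For degenerate matrices, cycles of every length have to be considered.

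Section 2 shows that membership in $INS$ is equivalent to the inconsistency of certain linear systems, and compares the components of $\operatorname{int}K(A)$. Section 3 reduces these systems to sign conditions and derives the consequences.

## 2. Results on regular solutions and obstructions

**DEFINITION 2.1.** *Let $z\in S(q,A)$ and $w=Az+q$. A set $\alpha$ is* compatible *with $z$ if $z_{\bar\alpha}=0$ and $w_\alpha=0$. The solution $z$ is* regular *if the numbers $d_A(\alpha)$, for $\alpha$ compatible with $z$, are nonzero and have the same sign. The matrix $A$ has* property (R) *if all solutions of $(q,A)$ are regular for every $q\in\operatorname{int}K(A)$.*

By (1.2), regularity is preserved by pivoting. The zero solution is regular when $q>0$. It is not regular when $q\ge0$, $q_j=0$, and $a_{jj}\le0$.

Regularity is Robinson's strong regularity, and we use his theorem [7] in the following form. *If $z$ is a regular solution of $(q,A)$, then for each $p$ near $q$ the problem $(p,A)$ has exactly one solution near $z$, and this solution is continuous in $p$.* In particular, $q\in\operatorname{int}K(A)$.

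**DEFINITION 2.2.** *An* obstruction *of a square matrix $M$ is a pair $(j,z)$ such that*
$$m_{jj}\le0,\quad z\ge0,\quad (Mz)_j>0,\quad (Mz)_i<0\ \text{ for all } i\in\operatorname{supp}z\setminus\{j\}.$$
*Its* carrier *is $\operatorname{supp}z\cup\{j\}$, and it is* plain *if $z_j=0$. A matrix is* unobstructed *if none of its PPTs has an obstruction. A matrix of order $n$ is* critical *if some PPT has an obstruction and every obstruction of every PPT has carrier $\bar n$.*

When $m_{jj}\le 0$, an obstruction $(j,z)$ exists exactly when $(q,M)$ is solvable for some $q$ with $q_j<0$ and all other coordinates positive. Indeed, a solution of such a problem is an obstruction. Conversely, take $q=-Mz$ on the carrier and $q$ large elsewhere.

An obstruction can be restricted to its carrier, and an obstruction of a principal submatrix can be extended by zeros. Hence principal submatrices of unobstructed matrices are unobstructed. If $A$ is not unobstructed, a smallest carrier gives a critical principal submatrix of some PPT of $A$. Proper principal submatrices of the PPTs of a critical matrix are unobstructed.

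**LEMMA 2.3.** *Let $\alpha=\bar n\setminus\{j\}$ be a basis of $N$ with $\det N/d_N(\alpha)\le0$. If $Nu<0$ for some $u\ge0$ with $u_j=0$, then $\wp_\alpha(N)$ has a plain obstruction with index $j$.*

*Proof.* After a small change of $u$ we may assume $u_\alpha>0$. Put $v=Nu$, $M=\wp_\alpha(N)$, and $z=(-v_\alpha,0)$. Then $Mz=(-u_\alpha,-v_j)$, and $m_{jj}\le 0$ by (1.2). ∎

The next lemma adapts the familiar argument that a minimal matrix which is not semimonotone has a nonpositive inverse (see [11]).

**LEMMA 2.4.** *Let $(j,z)$ be an obstruction of a critical matrix $M$, and let $\alpha=\bar n\setminus\{j\}$.*

(i) *If $x_j\ge0$, $(Mx)_\alpha\le0$, and $(Mx)_j\ge0$, then $x\ge0$.*

(ii) *Suppose that such an $x$ has $(Mx)_j>0$, and that $(Mx)_l=0$ for exactly one $l\in\alpha$. If $m_{ll}\neq0$, then $d_M(\{j,l\})/m_{ll}>0$.*

(iii) *If $M$ has no plain obstruction, then $M$ is nonsingular, column $j$ of $M^{-1}$ is nonnegative, and its other columns are nonpositive.*

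*Proof.* (i) The convex set $Z=\{x:x_j\ge0,\ (Mx)_\alpha<0,\ (Mx)_j>0\}$ contains $z$, and $z_\alpha>0$. A point of $Z$ with $x_\alpha$ on the boundary of the nonnegative orthant would be an obstruction with a smaller carrier. So $x_\alpha>0$ throughout $Z$. Apply this to $x+\varepsilon z$ and let $\varepsilon\downarrow0$.

(ii) The quotient is the $j$th diagonal entry of $M^l$. If it were nonpositive, replacing $x_l$ by $(Mx)_l=0$ would give an obstruction of $M^l$ whose carrier omits $l$.

(iii) The convex set $\{x:(Mx)_\alpha<0,\ (Mx)_j>0\}$ contains $z>0$ and misses the boundary of $R^n_+$, so it lies in $R^n_+$. It is invariant under translation by $\ker M$, so $M$ is nonsingular. Its closure contains $M^{-1}e_j$ and $-M^{-1}e_i$ for $i\ne j$. ∎

**LEMMA 2.5.** *If $A$ is unobstructed and $(q,A)$ has a regular solution, then all its solutions are regular.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $z$ be a regular solution and $z'$ a solution that is not regular. Then $z'$ has a *defect* of one of two kinds:

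* a compatible set $\alpha$ with $d_A(\alpha)=0$;
* two compatible bases $\alpha$ and $\alpha\triangle\{j\}$ whose minors have opposite signs.

We claim that every set $\beta$ compatible with $z$ differs from $\alpha$ at every index, except possibly at $j$ for a defect of the second kind. Suppose that they agree at an index $i$, with $i\ne j$ for the second kind. After pivoting on $\beta$, we have $z_i=z'_i=0$, and $i$ belongs to no set of the defect. Delete row and column $i$. In the smaller problem $z$ is still regular and $z'$ still has its defect. This contradicts the induction hypothesis and proves the claim.

Now pivot on a set compatible with $z$, and call the resulting problem $(q,M)$. Thus $z=0$ and $q\ge0$.

For a defect of the first kind, the claim gives $q>0$, $\det M=0$, and $Mz'=-q$. Moving $z'$ along $\ker M$, we obtain $u\ge0$ with $Mu=-q$ and some $u_j=0$. The set $\bar n\setminus\{j\}$ is compatible with the solution $u$. It is a basis, since otherwise it would be a defect of $u$ contradicting the claim. Lemma 2.3 now gives an obstruction.

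For a defect of the second kind, the two bases are $\alpha=\bar n\setminus\{j\}$ and $\bar n$. We have $q_\alpha>0$, $z'_j=0$, and $Mz'=-q$. If $q_j>0$, Lemma 2.3 applies.

If $q_j=0$, regularity of $z$ gives $m_{jj}>0$. Then $M_{j\alpha}\ne0$, since otherwise $\det M=m_{jj}d_M(\alpha)$ would have the sign of $d_M(\alpha)$. Choose $u\ge0$ close to $z'$ with $u_j=0$ and $(Mu)_j\ne0$. Both $(Mu)_\alpha$ and $(M^ju)_\alpha$ are close to $-q_\alpha<0$, while $(M^ju)_j=-(Mu)_j/m_{jj}$. So $Mu<0$ or $M^ju<0$. By (1.2), both matrices satisfy the determinant hypothesis of Lemma 2.3, and we again obtain an obstruction. ∎

**COROLLARY 2.6.** *If $A$ is unobstructed and $Au<0$ for some $u\ge0$, then $A$ is nonsingular.*

*Proof.* Both $0$ and $u$ solve $(-Au,A)$. The first is regular, and $\bar n$ is compatible with the second. ∎

We now turn to counting solutions. Suppose $M$ has property (R). Over $\operatorname{int}K(M)$, each solution is given by one of the finitely many linear maps attached to the bases. Since limits of solutions are solutions, Robinson's theorem shows that the solutions form a finite covering of $\operatorname{int}K(M)$. In particular, their number is locally constant.

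Over the positive orthant, the covering splits into continuous *branches* $q\mapsto\varphi(q)$. A branch is a continuous selection of finitely many linear maps on a convex set. It is therefore Lipschitz continuous, and it extends to $R^n_+$ with $\varphi(q)\in S(q,M)$.

Let $F_l=\{q:q_l=0,\ q_i>0\text{ for }i\neq l\}$. For a given matrix, call a point of $F_l$ *generic* if it lies on no hyperplane spanned by a facet of a full cone, other than $\{q_l=0\}$. Generic points are dense in $F_l$.

The following lemma lets us pass between components of $\operatorname{int}K(M)$.

**LEMMA 2.7.** *Let $M$ have property* (R), *and let $\pi$ be a cyclic permutation of a set $\gamma$ with $|\gamma|\ge2$. Suppose that the nonzero entries of $M_{\gamma\gamma}$ are exactly the $m_{h,\pi(h)}$, $h\in\gamma$, and that at least one is positive. Then $z_\gamma=0$ and $(Mz)_\gamma=0$ whenever $q>0$ and $z\in S(q,M)$.*

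*Proof.* Fix a branch $\varphi$. Let $l\in\gamma$, so that $m_{ll}=0$, and let $q\in F_l$ be generic. Positive vectors $p$ near $q$ lie on no facet of a full cone. For these $p$, the solution $\varphi(p)$ therefore has a fixed support $\alpha=\alpha(q)$, which is a basis, and
$$\varphi_\alpha(p)=-M_{\alpha\alpha}^{-1}p_\alpha. \tag{2.1}$$
The zero solution of $(q,M)$ is not regular, so $q\notin\operatorname{int}K(M)$. Hence $q$ is on the boundary of $C_\alpha$. By genericity, it is in the relative interior of a facet lying in $\{q_l=0\}$. Thus exactly one generator of $C_\alpha$ has a nonzero $l$th coordinate, and that coordinate is positive. There are two possibilities:

* $l\notin\alpha$, $M_{l\alpha}=0$, and $\operatorname{supp}\varphi(q)=\alpha$;
* $l\in\alpha$, the row $M_{l\alpha}$ has a single nonzero entry $m_{ls}<0$, and $\operatorname{supp}\varphi(q)=\alpha\setminus\{s\}$.

In either case $m_{ls}\varphi_s(q)=0$ for all $s$. By continuity,
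$$m_{ls}\varphi_s(q)=0\quad\text{for all }s,\text{ whenever } l\in\gamma,\ q\ge0,\ q_l=0. \tag{2.2}$$

Choose $i\in\gamma$ with $m_{i,\pi(i)}>0$. Say that $h$ is *absent* if $h\notin\alpha(q)$ for all generic $q\in F_i$. Since $M_{i,\alpha(q)}\le0$, the index $\pi(i)$ is absent.

Suppose $h\in\gamma\setminus\{i\}$ is absent. By (2.1) and continuity, $\varphi$ does not depend on $q_h$ on the closure of $F_i$. Setting $q_h=0$ and applying (2.2) with $l=h$, we get $\varphi_{\pi(h)}=0$ on $F_i$. Since $m_{i,\pi(h)}=0$, the two possibilities above show that $\pi(h)$ is absent. Going around the cycle, we find that every index of $\gamma$, including $i$, is absent.

For generic $q\in F_i$, the vector $\varphi(q)$ therefore solves $(q+\lambda e_i,M)$ for all $\lambda>0$. By (2.1) it equals $\varphi(q+\lambda e_i)$ for small $\lambda$, and by uniqueness of continuation in a covering it does so for all $\lambda$. Thus $\varphi_\gamma=0$ on a dense subset of $R^n_+$, and hence everywhere.

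The same continuation argument now shows that $\varphi$ is independent of $q_h$ for each $h\in\gamma$. Equation (2.2) gives $(M\varphi)_h=0$. ∎

**THEOREM 2.8.** *For $A\in R^{n\times n}$ the following are equivalent:*

(a) $A\in INS$;

(b) *$A$ has property* (R);

(c) *$A$ is unobstructed.*

The implication (a) ⇒ (b), and its converse when $\operatorname{int}K(A)$ is connected, are essentially Stone's [8, 9]. We include full proofs.

*Proof.* (a) ⇒ (b). Suppose a cone that is not full meets $\operatorname{int}K(A)$. Then some point of $\operatorname{int}K(A)$ is a strictly positive combination of its linearly dependent generators, and that point has infinitely many solutions. So only full cones meet $\operatorname{int}K(A)$.

If (b) fails, some solution over $\operatorname{int}K(A)$ therefore has two adjacent compatible bases with minors of opposite signs. After pivoting and perturbing, we have a PPT $M$ with $m_{jj}<0$ and a generic $q\in F_j\cap\operatorname{int}K(M)$. Put $p=q+\varepsilon e_j$, with $\varepsilon>0$ small.

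Each solution at $q$ represents $q$ either in the interior of a full cone or in the relative interior of a facet lying in $\{q_j=0\}$. A solution of the first type gives one solution at $p$. For the second type, note that both $e_j$ and $-M_{\cdot j}$ have positive $j$th coordinate. The facet must therefore omit the $j$th generator, and both cones obtained by completing it contain $p$ in their interiors. Such a solution gives two solutions at $p$.

All the cones obtained are distinct, and the zero solution is of the second type. Hence $|S(p,M)|>|S(q,M)|$, contradicting (a).

(b) ⇒ (c). We first check that (R) passes to principal submatrices. By Carathéodory's theorem, each $p\in K(A_{\alpha\alpha})$ has a solution of norm at most $c\|p\|$, with $c$ independent of $p$. So if $q_\alpha\in\operatorname{int}K(A_{\alpha\alpha})$, then $(q_\alpha,Le)\in\operatorname{int}K(A)$ for large $L$. For large $L$, any given solution at $q_\alpha$ extends by zeros to a solution with the same compatible sets. It is therefore regular.

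If (c) fails, we may thus assume that a critical matrix $M$ with property (R) has an obstruction $(j,z)$. Choose a plain one if possible, and put $\alpha=\bar n\setminus\{j\}$.

Suppose it is plain. Then $z_\alpha>0$ solves $(q_\alpha,M_{\alpha\alpha})$ for $q_\alpha=-(Mz)_\alpha>0$, so $\alpha$ is a basis. For $q=(q_\alpha,0)$, the only set compatible with $z$ is $\alpha$. Hence $z$ is regular and $q\in\operatorname{int}K(M)$.

If $M$ has no plain obstruction, Lemma 2.4(iii) shows that every $p$ with $p_\alpha>0$ and $p_j<0$ is in $K(M)$. Hence $q=(e,0)\in\operatorname{int}K(M)$.

In both cases the zero solution at $q$ is not regular, contradicting (R).

(c) ⇒ (b). Let $q\in\operatorname{int}K(A)$. Cones that are not full are nowhere dense, so $q$ lies in a full cone. Let $z$ be the corresponding solution.

If $z$ is not regular, there are a compatible basis $\beta$ and a compatible set $\beta\triangle\{j\}$ with $d_A(\beta\triangle\{j\})/d_A(\beta)\le0$. After pivoting on $\beta$ we have $q\ge0$, $q_j=0$, and $m_{jj}\le0$. As $q$ is interior, $K(M)$ contains a vector whose $j$th coordinate is negative and whose other coordinates are positive. This gives an obstruction. So $z$ is regular, and Lemma 2.5 gives (b).

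(b) ⇒ (a). For a basis $\beta$, let $k(\beta)$ be the number of solutions on $\operatorname{int}C_\beta$. Every component of $\operatorname{int}K(A)$ meets the interior of a full cone. It therefore suffices to show that $k(\beta)=k(\beta')$ for distinct bases $\beta,\beta'$.

Let $M=\wp_\beta(A)$ and $\delta=\beta\triangle\beta'$. Since $M_{\delta\delta}$ is nonsingular, its nonzero entries contain a directed cycle, possibly a loop. Let $\gamma$ be the index set of a shortest one. Then $M_{\gamma\gamma}$ has no other nonzero entries, so it is nonsingular. By induction on $|\delta|$, it is enough to prove $k(\beta)=k(\beta\triangle\gamma)$. We work with the cones of $M$.

If all entries of the cycle are negative, then $q=(e,Le)$, partitioned according to $\gamma$, is interior to both $C_\emptyset$ and $C_\gamma$ for large $L$.

If $\gamma=\{l\}$ and $m_{ll}>0$, a point of $F_l$ belongs to both cones. Its zero solution is regular, so it is interior to $K(M)$, and local constancy gives the equality.

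In the remaining case Lemma 2.7 applies. For $q>0$, each $z\in S(q,M)$ has $z_\gamma=(Mz)_\gamma=0$, and therefore $\wp_\gamma(M)z=Mz$. Thus $S(q,M)\subseteq S(q,\wp_\gamma(M))$, which gives $k(\beta)\le k(\beta\triangle\gamma)$. The principal submatrix of $\wp_\gamma(M)$ on $\gamma$ is $M_{\gamma\gamma}^{-1}$, again a cycle with a positive entry. The reverse inequality follows in the same way. ∎

## 3. Cycle property

To a square matrix $M$ we attach a signed directed graph $G(M)$. Its vertices are the indices $i$ with $m_{ii}\le0$. For vertices $s$ and $i$, it has an arc $s\to i$ when $m_{is}\ne0$, and the arc carries the sign of $m_{is}$. Cycles are directed and have no repeated vertices, and loops count as cycles. A cycle is called *negative* if **all** its arcs are negative.

**DEFINITION 3.1.** *A real square matrix has the* cycle property (C) *if each of its PPTs $M$ satisfies the following conditions.*

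(C1) *No cycle of $G(M)$ has exactly one positive arc.*

(C2) *If an arc of $G(M)$ leads from a negative cycle to a vertex $i$ outside it, then a negative arc leads from $i$ to that cycle.*

(C3) *There are no indices $j,l$ with $m_{jj}=0$ and $m_{lj}<0<m_{jl}$.*

Property (C) passes to PPTs and to principal submatrices.

**LEMMA 3.2.** *Suppose $M$ satisfies* (C1) *and* (C2).

(i) *If a vertex lies on a negative cycle, or can be reached from one in $G(M)$, then every arc leaving it lies on a negative cycle.*

(ii) *If the diagonal of $M$ is nonpositive, then $M$ has no obstruction.*

(iii) *If the diagonal of $M$ is nonpositive and every row has a negative entry, then every arc lies on a negative cycle.*

*Proof.* (i) Let $s$ lie on a negative cycle and let $s\to i$ be an arc. There is a path of negative arcs, possibly empty, from $i$ to $s$. It follows the cycle, after one application of (C2) if $i$ is outside the cycle. By (C1), the arc $s\to i$ is negative, so it lies on a negative cycle. Now use induction along paths.

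(ii) Let $(j,z)$ be an obstruction, and choose $u\in\operatorname{supp}z$ with $m_{ju}>0$. Each vertex of $\operatorname{supp}z\setminus\{j\}$ receives a negative arc from $\operatorname{supp}z$. Follow such arcs backward from $u$. Reaching $j$ contradicts (C1), and repeating a vertex contradicts (i).

(iii) Following negative arcs backward shows that every vertex can be reached from a negative cycle. Apply (i). ∎

**PROPOSITION 3.3.** *An unobstructed matrix has property* (C).

*Proof.* Let $M$ be a PPT. If (C3) fails, then $(j,e_j+\varepsilon e_l)$ is an obstruction for small $\varepsilon>0$.

If (C1) fails, take a shortest offending cycle $v_0\to v_1\to\dots\to v_p\to v_0$, with its last arc positive. Minimality gives $m_{v_av_b}\le0$ for $1\le a\le b\le p$. Put $z=\sum_{a=0}^pL^ae_{v_a}$. For large $L$, we have $(Mz)_{v_0}>0$ and $(Mz)_{v_a}<0$ for $a\ge1$. This is an obstruction.

For (C2), let $\gamma$ be the vertex set of a negative cycle, and let $i\notin\gamma$ be a vertex with $M_{i\gamma}\ne0$. By (C1), $M_{\gamma\gamma}\le0$. Hence $M_{\gamma\gamma}u<0$ for every $u>0$. A positive entry of $M_{i\gamma}$ would then give a plain obstruction, so $M_{i\gamma}\le0$.

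In the principal submatrix on $\gamma\cup\{i\}$, the vector $(e,0)$ is thus a solution with $w=0$ for a positive right-hand side. It is regular by Lemma 2.5. Therefore $\gamma$ is a basis and
$$m_{ii}-M_{i\gamma}M_{\gamma\gamma}^{-1}M_{\gamma i}>0.$$
As $m_{ii}\le0$, we get $M_{\gamma i}\ne0$. By (C1), its nonzero entries are negative. ∎

The next lemma is the main step toward the converse.

**LEMMA 3.4.** *A critical matrix with property* (C) *has no plain obstruction.*

*Proof.* Suppose that such a matrix $M$ has a plain obstruction $(j,z)$, and put $\alpha=\bar n\setminus\{j\}$. The matrix $M_{\alpha\alpha}$ is unobstructed and $M_{\alpha\alpha}z_\alpha<0$, so it is nonsingular by Corollary 2.6. Put
$$N=\wp_\alpha(M),\qquad r=N_{j\alpha}.$$
Then $N_{\alpha\alpha}=M_{\alpha\alpha}^{-1}$ and $M_{j\alpha}=rM_{\alpha\alpha}$. In the variables $y=-(Mx)_\alpha$ and $\lambda=x_j$, we have
$$x_\alpha=-N_{\alpha\alpha}y+N_{\alpha j}\lambda,\qquad (Mx)_j=-ry+n_{jj}\lambda. \tag{3.1}$$
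Lemma 2.4(i) becomes
$$y\ge0,\quad\lambda\ge0,\quad ry\le n_{jj}\lambda\quad\Longrightarrow\quad N_{\alpha\alpha}y\le N_{\alpha j}\lambda. \tag{3.2}$$
Taking $x=z$ in (3.1) shows that every row of $N_{\cdot\alpha}$, including $r$, has a negative entry. Also, $M_{j\alpha}$ has a positive entry.

*Step 1. There is $t\in\alpha$ with $m_{tt}>0>m_{jt}$ for which one of the following holds:*

(I) *$d_M(\{j,t\})>0$, and $N_{\cdot\alpha}y<0$ for some $y\ge0$ with $y_t=0$;*

(II) *$r_t<0$, and $r_l\ge0$ and $M_{l\alpha}\le0$ for all $l\in\alpha\setminus\{t\}$.*

For $l\in\alpha$, let
$$Y_l=\{y:\ y_l=0,\ y_i>0\text{ for }i\in\alpha\setminus\{l\},\ ry<0\}.$$
This convex set is relatively open in $\{y_l=0\}$. It is nonempty unless $r_l$ is the only negative entry of $r$. Take $\lambda=0$ in (3.1). By (3.2), $x_\alpha\ge0$ on $Y_l$.

Suppose first that $x_\alpha>0$ for some $t$ and some $y\in Y_t$. Then $x_\alpha$ is a regular solution of $(y,M_{\alpha\alpha})$. By Lemma 2.5 the zero solution is also regular, so $m_{tt}>0$. Lemma 2.4(ii) gives $d_M(\{j,t\})>0$, and hence $m_{jt}m_{tj}<0$.

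We cannot have $m_{tj}<0<m_{jt}$. For $m_{jj}=0$ this is excluded by (C3). For $m_{jj}<0$, the graph $G(M^j)$ would have negative loops at $j$ and $t$ and a positive arc $j\to t$, contrary to Lemma 3.2(i). Thus $m_{jt}<0$, and (I) holds.

Otherwise, convexity shows that on each nonempty $Y_l$ some coordinate $x_i$, $i\in\alpha$, vanishes identically. Then $x_i=cy_l$ as linear forms in $y$, and evaluation at the obstruction gives $c>0$. Hence $M_{l\alpha}=-e_i^t/c\le0$.

By Lemma 3.2(ii), some $m_{tt}$ is positive. For this $t$ the set $Y_t$ must be empty, so $r_t$ is the only negative entry of $r$. All other $Y_l$ are then nonempty, and (II) holds. Finally,
$$m_{jt}=\sum_{l\in\alpha}r_lm_{lt}\le r_tm_{tt}<0.$$

*Step 2. If $r$ has a positive entry, there is $y>0$ with $ry=0$ and $N_{\alpha\alpha}y<0$.*

In this case $\{y>0:ry=0\}$ is nonempty. Its image under $-N_{\alpha\alpha}$ is nonnegative by (3.2), and is relatively open in the hyperplane $M_{j\alpha}x_\alpha=0$. By Step 1, $M_{j\alpha}$ has entries of both signs, so this is not a coordinate hyperplane. The image therefore contains a positive vector.

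*Step 3. We have $n_{jj}>0$.*

Suppose $n_{jj}\le0$. If $r$ has a positive entry, perturb the vector of Step 2 so that $ry>0$. Then $(j,(y,0))$ is a plain obstruction of $N$, so (3.2) also holds with $M$ and $N$ interchanged. Applying it to $e_t$ with $\lambda=0$ gives $m_{tt}\le0$, a contradiction.

Thus $r\le0$, and (3.2) gives $N_{\alpha\alpha}\le0$. By Lemma 3.2(iii), every arc of $G(N)$ lies on a negative cycle. Some arc leads from $\alpha$ to $j$, so $n_{lj}<0$ for some $l\in\alpha$.

If $n_{jj}=0$, this contradicts (3.2) with $y=0$ and $\lambda=1$. If $n_{jj}<0$, condition (C2) for the loop at $j$ gives $n_{jl}<0$. Row $l$ of (3.2), with $\lambda=1$ and $y=(n_{jj}/n_{jl})e_l$, then yields
$$n_{ll}n_{jj}\ge n_{lj}n_{jl}.$$
So $l$ is a vertex of $G(N^j)$. That graph has a negative loop at $j$ and a positive arc $j\to l$, contrary to Lemma 3.2(i).

*Step 4. The case $m_{jj}<0$ is impossible.*

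Put $M'=M^j$. Exchanging the $j$th variables of $z+\varepsilon e_j$ gives an obstruction of $M'$ with index $j$.

For $l\in\alpha$, take $y=e-e_l$ and $\lambda$ large in (3.1). By Step 3, both $x_j$ and $(Mx)_j$ are positive. Thus Lemma 2.4(ii) applies to $M$ and, after the exchange, to $M'$. Since
$$d_M(\{j,l\})=m_{jj}m'_{ll},\qquad d_{M'}(\{j,l\})=m_{ll}/m_{jj},$$
the entries $m_{ll}$ and $m'_{ll}$ are either both zero or of opposite signs.

If both are zero, then $m_{lj}m_{jl}=0$, and (C2) for the loop at $j$ forces $m_{lj}=0$. Hence $M'_{l\alpha}=M_{l\alpha}$. This row has a negative entry, because $M_{\alpha\alpha}z_\alpha<0$.

Choose $u\in\alpha$ with $m_{ju}>0$. Then $m'_{ju}>0$ as well. Starting from $u$, and as long as the current index $l$ has $m_{ll}=0$, move to some $s\in\alpha$ with $m_{ls}<0$. Either an index repeats, or we stop at an index that has a negative loop in one of $G(M)$ and $G(M')$. In at least one of these graphs, $u$ therefore lies on or can be reached from a negative cycle. The positive arc $u\to j$ contradicts Lemma 3.2(i).

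*Step 5. The case $m_{jj}=0$ is impossible.*

By Step 3, $\det M=n_{jj}d_M(\alpha)\neq0$. The unobstructed matrix $(M^{-1})_{\alpha\alpha}$ has determinant $m_{jj}/\det M=0$. It follows that the system
$$x_\alpha>0,\qquad M_{\alpha\alpha}x_\alpha\le0,\qquad M_{j\alpha}x_\alpha=0 \tag{3.3}$$
has no solution. Otherwise $y=-M_{\alpha\alpha}x_\alpha\ge0$ would satisfy $(M^{-1})_{\alpha\alpha}y=-x_\alpha<0$, contrary to Corollary 2.6.

Step 2 now shows that $r\le0$. By (3.2), $N_{\alpha\alpha}\le0$.

Suppose (II) holds. Then $r$ has the single nonzero entry $r_t$, so $M_{j\alpha}=r_tM_{t\alpha}$. Since $M_{j\alpha}$ has entries of both signs, it annihilates some $x_\alpha>0$. This vector solves (3.3), a contradiction.

Suppose (I) holds, and put $\alpha'=\bar n\setminus\{t\}$. By (1.2),
$$\det N=m_{jj}/d_M(\alpha)=0,\qquad d_N(\alpha')=d_M(\{j,t\})/d_M(\alpha)\ne0.$$
Lemma 2.3, applied to $N$ and $(y,0)$, gives a plain obstruction of $\wp_{\alpha'}(N)$ with index $t$. Step 3, applied to this new obstruction, gives $n_{tt}>0$. This contradicts $N_{\alpha\alpha}\le0$. ∎

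We can now prove the main result.

**THEOREM 3.5.** *A real square matrix is in $INS$ if and only if it has property* (C).

*Proof.* Necessity follows from Theorem 2.8 and Proposition 3.3.

If sufficiency fails, Theorem 2.8 gives a critical matrix $M$ with property (C) and an obstruction $(j,z)$. By Lemma 3.4, no PPT of $M$ has a plain obstruction. Put $\alpha=\bar n\setminus\{j\}$. By Lemma 2.4(iii), $H=M^{-1}$ exists and satisfies
$$H_{\cdot j}\ge0,\qquad H_{\cdot\alpha}\le0.$$

We have $h_{jj}>0$. Otherwise all indices are vertices of $G(H)$, and a nonzero term of $\det H$ gives a cycle through $j$ with exactly one positive arc. Also $H_{j\alpha}\ne0$, since otherwise $m_{jj}=1/h_{jj}>0$.

Suppose $H_{\alpha\alpha}$ has no zero row. Then $H_{\cdot\alpha}e<0$, and $\alpha$ is a basis of $H$ by Corollary 2.6. Since $d_H(\alpha)/\det H=m_{jj}\le0$, Lemma 2.3 gives a plain obstruction. This is impossible, so $H_{l\alpha}=0$ for some $l\in\alpha$.

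As $H$ is nonsingular, $h_{lj}>0$ and all other rows of $H_{\cdot\alpha}$ are nonzero. Hence $(l,(e,\varepsilon))$ is an obstruction of $H$ for small $\varepsilon>0$. By Lemma 2.4(iii), all columns of $M$ other than column $l$ are nonpositive.

Row $l$ of $H$ is $h_{lj}e_j^t$, so row $j$ of $M$ is $e_l^t/h_{lj}$. Delete row $j$ and column $l$ from $M$, and delete row $l$ and column $j$ from $H$. The two remaining matrices are nonpositive and inverse to each other. Each therefore has exactly one nonzero entry in every row and column.

Let $m_{ij}<0$ be the nonzero entry of column $j$ of $M$. Then $i\ne j$, and row $i$ vanishes outside columns $j$ and $l$. From
$$0=(MH)_{ij}=m_{ij}h_{jj}+m_{il}h_{lj}$$
we obtain $m_{il}>0$.

If $i=l$, then $m_{jj}=0$ and $m_{lj}<0<m_{jl}$, contrary to (C3).

If $i\ne l$, then $m_{ii}=0$. Set $x_j=0$, $x_l=\varepsilon$, and all other coordinates of $x$ equal to one. Then $(Mx)_i=\varepsilon m_{il}>0$. Every row $s\notin\{i,j\}$ has a negative entry outside columns $j$ and $l$, so $(Mx)_s<0$ for small $\varepsilon$. Thus $(i,x)$ is an obstruction whose carrier omits $j$, contradicting criticality. ∎

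The first consequence removes the nondegeneracy hypothesis from the theorem of [6].

**COROLLARY 3.6.** *Every principal submatrix of an $INS$-matrix is in $INS$.*

**COROLLARY 3.7.** *For a nondegenerate matrix $A$ the following are equivalent:*

(a) $A\in INS$;

(b) *$A$ has property* (B);

(c) *in every PPT $M$, whenever $i\ne l$ and $m_{ii},m_{ll}<0$, the entries $m_{il}$ and $m_{li}$ are both negative or both zero.*

*Proof.* The implication (a) ⇒ (b) is Theorem 3.2 of [5], and (b) ⇒ (c) is immediate. Under (c), all arcs of $G(M)$ are negative and each has a reverse arc, so (C1) and (C2) hold. Condition (C3) is vacuous for nondegenerate matrices. Theorem 3.5 gives (a). ∎

In particular, the conjecture of [5] that matrices with property (B) are Lipschitzian is equivalent to Stone's conjecture [10] that nondegenerate $INS$-matrices are Lipschitzian. We do not study the Lipschitzian property here.

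The degenerate $INS$-matrices also encode the class $\Lambda$ of [5], which consists of the matrices whose PPTs all have nonnegative diagonal.

**PROPOSITION 3.8.** *For a square matrix $B$, the matrix $A=\left[\begin{smallmatrix}0&B\\I&0\end{smallmatrix}\right]$ is in $INS$ if and only if $B\in\Lambda$.*

*Proof.* Write the system as $w=p+Bz'$, $w'=p'+z$, using primes for the second block.

If $B\notin\Lambda$, there are $\gamma$ and $i\notin\gamma$ with $c=d_B(\gamma\cup\{i\})/d_B(\gamma)<0$. The PPT of $A$ on $\gamma\cup\gamma'$ has the principal submatrix $\left[\begin{smallmatrix}0&c\\1&0\end{smallmatrix}\right]$ on $\{i,i'\}$. This violates (C1).

Let $B\in\Lambda$. If $p'$ has no zero coordinate and $\gamma=\{i:p'_i<0\}$, every solution has $z'_{\bar\gamma}=0$ and $w_\gamma=0$. The problem is then solvable exactly when $p$ lies in the cone $C_\gamma$ of $B$. If $p\in\operatorname{int}C_\gamma$, the solution is unique.

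Now let $(p,p')\in\operatorname{int}K(A)$. Perturbing $p$ and $p'$ shows that $p\in\operatorname{int}C_\gamma$ for every $\gamma$ between $\{i:p'_i<0\}$ and $\{i:p'_i\le0\}$. As $B\in\Lambda$, adjacent full cones of $B$ lie on opposite sides of their common facet. So $p'$ has no zero coordinate, and $A\in INS_1$. ∎

**COROLLARY 3.9.** *Deciding whether a rational matrix is in $INS$ is co-NP-complete.*

*Proof.* A given PPT can be computed and tested in polynomial time. Condition (C3) is read off directly, and (C1) is a reachability test along negative arcs. For (C2), fix a vertex $i$ and delete it together with the heads of its negative outgoing arcs. Then check whether the tail of some arc into $i$ lies on a negative cycle of the remaining graph. A basis whose PPT fails the test therefore certifies nonmembership.

Coxson [3] proved that it is co-NP-complete to decide whether an integer matrix $D$ is a $P$-matrix, that is, has all principal minors positive. The principal minors of $D-\varepsilon I$ are nonzero integer polynomials in $\varepsilon$ with coefficients of polynomial bit size. Cauchy's root bound gives, in polynomial time, a rational $\varepsilon>0$ smaller than all their positive roots.

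The matrix $B=D-\varepsilon I$ is then nondegenerate, and it is a $P$-matrix exactly when $D$ is. By (1.2), a nondegenerate matrix is in $\Lambda$ exactly when it is a $P$-matrix. Proposition 3.8 completes the reduction. ∎

*Remark 3.10.* For degenerate matrices, it is not enough to test submatrices of bounded order. Let the nonzero entries of a matrix of order $n\ge3$ form one cycle of length $n$, with exactly one entry positive. Its only PPTs are itself and its inverse. Both violate (C1) and neither violates (C2) or (C3), while all their proper principal submatrices are in $INS$.

Neither of the other conditions can be omitted. The PPTs of $\left[\begin{smallmatrix}-1&0\\-1&0\end{smallmatrix}\right]$ violate only (C2), and among the PPTs of $\left[\begin{smallmatrix}0&1\\-1&1\end{smallmatrix}\right]$ only (C3) is violated.

*Example 3.11.* The matrix
$$A=\begin{bmatrix}0&-1&-1\\-1&1&0\\-2&1&0\end{bmatrix}$$
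has three zero principal minors, so it does not have property (B). Its other PPTs, on the bases $\{2\}$, $\{1,2\}$, $\{1,3\}$, and $\{1,2,3\}$, are
$$\begin{bmatrix}-1&-1&-1\\1&1&0\\-1&1&0\end{bmatrix},\quad
\begin{bmatrix}-1&-1&-1\\-1&0&-1\\1&2&1\end{bmatrix},\quad
\begin{bmatrix}0&\frac12&-\frac12\\0&\frac12&\frac12\\-1&-1&0\end{bmatrix},\quad
\begin{bmatrix}0&1&-1\\0&2&-1\\-1&-2&1\end{bmatrix}.$$
All five matrices satisfy (C1)–(C3). Since $S(e,A)=\{0,(\tfrac12,0,1)^t\}$, Theorem 3.5 shows that $A\in INS_2$.
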